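# Tracking a drifting concept by voting over subsets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider predicting the labels of random points when the distribution and the target concept both drift. Bartlett and Helmbold showed that a class of VC-dimension $d$ can be tracked under combined drift $\alpha$ with mistake probability at most $75\sqrt{d'\alpha}$, where $d'$ is $d$ plus a logarithmic term. We give a short proof of their theorem, with $46\sqrt{d\alpha}$ in place of this bound. The strategy takes a majority vote of functions fitted to subsets of the recent examples. Its analysis consists of one count and one exchange of two examples, and the only result it takes from learning theory is Sauer's lemma. The same argument gives a square-root mistake rate when only the average drift is bounded, and shows that three voters are enough.

## 1 Introduction

This paper concerns prediction in an environment that changes slowly. On each trial a point is drawn at random, the learner guesses its label, and the true label is revealed. Labels come from a target function in a known class of VC-dimension $d$. Between trials the distribution and the target may both move, at a combined rate of at most $\alpha$.

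The main theorem of Bartlett and Helmbold [2, Theorem 6] gives a strategy with mistake rate $O(\sqrt{d'\alpha})$, where $d'=d+O(\ln(1/(d\alpha)))$. It also bounds the mistake probability on early trials and the cumulative loss. We prove all three bounds, with smaller constants and with $d$ in place of $d'$.

The proof in [2] runs the one-inclusion graph algorithm of Haussler, Littlestone and Warmuth [6] on the class enlarged by a bounded number of exceptions. It needs a bound on the VC-dimension of the enlarged class, a decomposition of the domain by Radon-Nikodym derivatives, two Chernoff bounds and a restricted permutation argument.

Long [9] removed the logarithmic term, and his is the simplest earlier proof that we know. He extends the one-inclusion construction to an orientation of the whole Boolean cube, working through the shells at each Hamming distance from the class. This gives a predictor with at most $15(d+r)$ leave-one-out mistakes on any sample that the class fits with $r$ errors. We follow Long in aiming at a bound of this form, but we need no graph, edge density theorem, orientation or enlarged class. A single count, displayed as (3.1) below, replaces them all and gives $30(d+r)$.

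The predictor we use is a form of bagging [3, 8] that Hanneke and Shaeiri [5] call binomial bagging. They bound its leave-one-out mistakes on *consistent* samples by $60d$ with a two-stage counting argument, and sketch an entropy version of that argument. The idea of applying Sauer's lemma only to the leave-one-out mistakes appears there. Montasser [11] proves a related bound for bootstrap samples.

Drifting samples are usually inconsistent. For inconsistent samples, both [5] and Mathiasen, Qian and Zhivotovskiy [10] analyze functions fitted to random subsets by means of Rademacher averages, and their inequalities imply our Lemma 1 up to constants. Our contribution is a direct count that covers inconsistent samples and is shorter than the earlier count for consistent ones, together with its application to tracking. The step from leave-one-out mistakes to drift is a version of the permutation arguments of [2, 6, 9], and we claim no novelty for it.

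Section 2 sets out the model. Section 3 describes the strategy and bounds its mistake probability in terms of its window length. Section 4 chooses that length, which completes the proof, and then treats average drift. Section 5, which the main theorem does not need, reduces the number of voters to three.

## 2 Definitions and Notation

We use the model of [2], including its assumption that all sets considered are measurable. Let $F$ be a class of functions from a domain $X$ to $\{0,1\}$, with VC-dimension $1\le d<\infty$. The environment consists of distributions $P_1,\dots,P_t$ on $X$ and targets $f_1,\dots,f_t\in F$. The points $x_i\sim P_i$ are independent, and the $i$th *labeled example* is $z_i=(x_i,y_i)$ with $y_i=f_i(x_i)$.

A *prediction strategy* $Q$ guesses $y_t$ from $z_1,\dots,z_{t-1}$ and $x_t$. We write $M^t_Q$ for the indicator that this guess is wrong.

The distribution drift and the concept drift at time $j$ are

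$$\gamma_j=2\sup_{C\subseteq X}|P_j(C)-P_{j+1}(C)|\qquad\text{and}\qquad \delta_j=P_j(f_j\ne f_{j+1}).$$

We put $\Delta_j=\gamma_j/2+\delta_j$.

Let $\Phi_k(b)=\sum_{j\le k}\binom bj$ be the number of subsets of size at most $k$ of a $b$-element set. *Sauer's lemma* [12] states that $F$ labels any sequence of $b$ points in at most $\Phi_d(b)$ ways. For $0<\lambda\le1$ the binomial theorem gives $\lambda^k\Phi_k(b)\le(1+\lambda)^b\le e^{\lambda b}$, so

$$\log_2\Phi_k(b)\le k\log_2(1/\lambda)+\tfrac32\lambda b. \tag{2.1}$$

## 3 The Subset Voting Strategy

Fix a rule that assigns to each finite multiset of labeled examples, including the empty one, a function in $F$ that misclassifies as few of them as possible. Given labeled examples $z_1,z_2,\dots$ and a finite set $S$ of indices, let $h_S$ be the function assigned to $(z_i)_{i\in S}$.

The *vote* on the examples $(z_i)_{i\in I}$ labels a point $x$ with the majority value of $h_S(x)$ over all $S\subseteq I$, and with 1 in case of a tie. It does not depend on the order of the examples. The *subset voting strategy* $Q_n$ predicts at time $t$ with the vote on the last $\min\{n,t\}-1$ labeled examples.

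### 3.1 Leave-one-out mistakes

**Lemma 1:** *Let $z_1,\dots,z_n$ be any elements of $X\times\{0,1\}$, and suppose that some $f\in F$ misclassifies $r$ of them. Let $B$ be the set of indices $i$ such that $z_i$ is misclassified by the vote on the other $n-1$ examples. Then $|B|\le30(d+r)$.*

**Proof** Let $b=|B|$. Choose $S$ uniformly at random among the subsets of $\{1,\dots,n\}$, and let

$$A_S=\{i\in B: h_S(x_i)\ne y_i\}.$$

We make three observations.

1. $E|A_S|\ge b/4$. Each $i\in B$ lies outside $S$ with probability $1/2$. Given this, $h_S$ is a uniformly chosen voter in a vote that misclassifies $z_i$, so it errs on $z_i$ with probability at least $1/2$.

2. $A_S$ takes at most $\Phi_d(b)$ values, by Sauer's lemma applied to $(x_i)_{i\in B}$.

3. $\Pr(A_S=A)\le2^{-|A|}\Phi_r(b)$ for each fixed $A\subseteq B$. The function $h_S$ makes no more errors on $S$ than $f$ does, so $A_S=A$ forces $|A\cap S|\le r$. But $A\cap S$ is uniform over the $2^{|A|}$ subsets of $A$, and at most $\Phi_r(b)$ of these are that small.

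By Jensen's inequality and these observations,

$$2^{b/4}\;\le\; E\,2^{|A_S|}\;=\;\sum_A2^{|A|}\Pr(A_S=A)\;\le\;\Phi_d(b)\,\Phi_r(b). \tag{3.1}$$

Take logarithms and use (2.1) with $\lambda=1/64$. This gives $b/4\le6(d+r)+3b/64$, so $b\le\frac{384}{13}(d+r)\le30(d+r)$. □

The sample size $n$ does not occur in (3.1), which is why no logarithm appears in the bounds below.

### 3.2 An upper bound for a given window

**Theorem 2:** *For $t\ge n\ge1$, let $W=\{t-n+1,\dots,t\}$ and $\eta_i=\sum_{j=i}^{t-1}\Delta_j$. Then*

$$E\left(M^t_{Q_n}\right)\le\frac{30d}{n}+\frac{32}{n}\sum_{i\in W}\eta_i .$$

**Proof** Let $D_j$ be the distribution of $z_j$, so that $D_j(G)=P_j\{x:(x,f_j(x))\in G\}$ for $G\subseteq X\times\{0,1\}$. Replacing $f_j$ by $f_{j+1}$ changes this probability by at most $\delta_j$. Replacing $P_j$ by $P_{j+1}$ then changes it by at most $\gamma_j/2$. Hence, for all $G$ and all $i\in W$,

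$$|D_i(G)-D_t(G)|\le\eta_i. \tag{3.2}$$

Let $r$ be the number of $i\in W$ with $y_i\ne f_t(x_i)$. The set $G=\{(x,y):y\ne f_t(x)\}$ has $D_t(G)=0$, so (3.2) gives $E(r)\le\sum_{i\in W}\eta_i$.

For $i\in W$, let $L_i$ indicate that $z_i$ is misclassified by the vote on the other examples in $W$. Then $L_t=M^t_{Q_n}$. We claim that

$$E(L_t)\le E(L_i)+2\eta_i. \tag{3.3}$$

This is trivial for $i=t$. For $i<t$, condition on the examples indexed by $W-\{i,t\}$, and let $g(u,v)$ indicate that the vote on these examples together with $u$ misclassifies $v$. Since the vote ignores order, $L_t=g(z_i,z_t)$ and $L_i=g(z_t,z_i)$. Now pass from $D_i\times D_t$ to $D_t\times D_t$ and then to $D_t\times D_i$. Each step changes the mean of $g$ by at most $\eta_i$, as we see by fixing the unchanged coordinate and applying (3.2). This proves (3.3).

Summing (3.3) over $W$ and applying Lemma 1 with $f=f_t$, we get

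$$nE(L_t)\le30\,(d+E(r))+2\sum_{i\in W}\eta_i\le30d+32\sum_{i\in W}\eta_i .$$

□

## 4 Upper Bounds

It remains to choose the window length.

**Theorem 3:** *Let $\hat\gamma,\hat\delta>0$ and $\alpha=2\hat\gamma+\hat\delta$, and let $Q=Q_n$ with $n=\lceil\sqrt{d/\alpha}\,\rceil$. For any $t\ge1$ and any environment with $\gamma_j\le\hat\gamma$ and $\delta_j\le\hat\delta$ for all $j<t$,*

$$E\left(M^t_Q\right)\le46\max\left\{\frac dt,\sqrt{d\alpha}\right\}
\qquad\text{and}\qquad
E\left(\sum_{s=1}^tM^s_Q\right)\le\sqrt{\frac d\alpha}+46\sqrt{d\alpha}\;t .$$

**Proof** At time $t$ the strategy agrees with $Q_m$, where $m=\min\{n,t\}$. Every $\Delta_j$ is at most $\alpha$, so $\eta_i\le(t-i)\alpha$, and Theorem 2 gives

$$E\left(M^t_Q\right)\le30d/m+16(m-1)\alpha .$$

Here $d/m\le\max\{d/t,\sqrt{d\alpha}\}$ and $(m-1)\alpha\le\sqrt{d\alpha}$, which proves the first bound. For the second, each trial $s\le\sqrt{d/\alpha}$ contributes at most 1, and each later trial contributes at most $46\sqrt{d\alpha}$. □

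**Corollary 4 (Bartlett and Helmbold [2, Theorem 6]):** *Under the conditions of Theorem 3, suppose that $\alpha<1/d$ and let $d'=d+\lceil\frac32\ln(1/(d\alpha))\rceil$. Then*

$$E\left(M^t_Q\right)\le\begin{cases}3\sqrt{d'\alpha}+126d'/t&\text{if }8d'<t\le\sqrt{d'/\alpha},\\[2pt] 75\sqrt{d'\alpha}&\text{if }t>\sqrt{d'/\alpha},\end{cases}$$

*and*

$$E\left(\sum_{s=1}^tM^s_Q\right)\le\sqrt{d'/\alpha}+75\sqrt{d'\alpha}\;t .$$

**Proof** Since $d'\ge d$, both bounds of Theorem 3 remain true with $d'$ in place of $d$. The maximum of $d'/t$ and $\sqrt{d'\alpha}$ is the former when $t\le\sqrt{d'/\alpha}$ and the latter otherwise. □

This completes the proof of the main theorem.

When only the average drift is bounded, Theorem 8 of [2] gives a mistake rate of order $(d'\alpha)^{1/3}$. Its authors conjecture that order $\sqrt{d'\alpha}$ is attainable by a one-inclusion strategy that is told the drift at each time. Because the bound in Theorem 2 is linear in the drift, subset voting attains this rate without being told.

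**Theorem 5:** *The cumulative bound of Theorem 3 holds, for the same strategy, whenever $\sum_{j<t}\gamma_j\le(t-1)\hat\gamma$ and $\sum_{j<t}\delta_j\le(t-1)\hat\delta$.*

**Proof** For $n\le s\le t$, collecting the terms in Theorem 2 gives

$$E\left(M^s_Q\right)\le\frac{30d}n+\frac{32}n\sum_{l=1}^{n-1}(n-l)\Delta_{s-l}.$$

When we sum over $s$, each $\Delta_j$ receives a coefficient of at most $16(n-1)$, and $\sum_{j<t}\Delta_j\le\alpha t$. Allowing one mistake for each trial $s<n$, the expected total is at most

$$(n-1)+30dt/n+16(n-1)\alpha t\le\sqrt{d/\alpha}+46\sqrt{d\alpha}\;t .$$

□

Long's leave-one-out bound could also serve in this summation. Hanneke, Kanade and Yang [4] give bounds for uneven concept drift that carry a logarithmic factor but require no knowledge of the drift at all.

## 5 Three Voters

The strategy $Q_n$ fits up to $2^{n-1}$ functions on each trial. For a fixed distribution and target, Aden-Ali *et al.* [1] showed that a majority of three fitted functions has optimal expected error. The count above gives a similar result under drift.

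Let $R_n$ be the randomized strategy that draws three independent, uniformly random subsets $S_1,S_2,S_3$ of the indices of the last $\min\{n,t\}-1$ labeled examples, and predicts with the majority of $h_{S_1},h_{S_2},h_{S_3}$.

**Theorem 6:** *Under the conditions of Theorem 3, and with the same $n$,*

$$E\left(M^t_{R_n}\right)\le82\max\left\{d/t,\sqrt{d\alpha}\right\}.$$

**Proof** In the setting of Lemma 1, let $p_i=\Pr(h_S(x_i)\ne y_i\mid i\notin S)$. A majority of three voters fitted without $z_i$ misclassifies $z_i$ with probability

$$L_i=3p_i^2-2p_i^3=\int_0^{p_i}6\theta(1-\theta)\,d\theta .$$

For $0<\theta\le1$, repeat the proof of Lemma 1 with $B=\{i:p_i\ge\theta\}$, and call the size of this set $b_\theta$. The first observation becomes $E|A_S|\ge\theta b_\theta/2$ and the other two are unchanged, so $2^{\theta b_\theta/2}\le\Phi_d(b_\theta)\Phi_r(b_\theta)$. Using (2.1) with $\lambda=\theta/32$ gives $\theta b_\theta\le\frac52(d+r)\log_2(32/\theta)$. Therefore

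$$\sum_iL_i=\int_0^16\theta(1-\theta)\,b_\theta\,d\theta\le15(d+r)\int_0^1(1-\theta)\log_2\frac{32}\theta\,d\theta\le54(d+r),$$

since the last integral equals $\frac52+\frac3{4\ln2}<3.6$.

Integrating (3.2) over level sets extends it to the means of $[0,1]$-valued functions. The proof of Theorem 2 therefore applies with $g$ and $L_i$ read as mistake probabilities, and with 54 and 56 in place of 30 and 32. With $m=\min\{n,t\}$ we obtain $E(M^t_{R_n})\le54d/m+28(m-1)\alpha$, and we finish as in Theorem 3. □

## 6 Conclusions

We have derived the tracking theorem of Bartlett and Helmbold from Sauer's lemma, one application of Jensen's inequality and one exchange of examples. The mistake rate is at most $46\sqrt{d\alpha}$. By the lower bound in [2, Theorem 11], this is optimal up to a constant factor for every class with $d\ge3$ when $\alpha$ is small and the distribution may drift at a rate proportional to $\alpha$.

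The same rate holds cumulatively when only the average drift is bounded. Moreover, the method of minimizing disagreements over a sliding window, whose analysis by Helmbold and Long [7] loses a logarithmic factor, attains the optimal order when it is run on three random subsets of the window and the results are put to a vote.
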